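# Variable Orders and the Limit of Convex Interval Taylor on Quadratic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The `X-Newton` contractor of Araya, Trombettoni and Neveu relaxes a constraint by interval Taylor forms expanded at corners of a box. The coefficients come from Hansen's recursion, which visits the variables in a fixed order. We determine how far this relaxation can be improved for quadratic functions when the order is also free.

All corners and orders together yield an explicit function $M$, which is McCormick's underestimator when no square has a negative coefficient. Let $W$ be the sum of the absolute quadratic coefficients once the box is scaled to $[-1,1]^n$. Then $K$ well-chosen forms lose at most $2W/(2^K-1)$ against the lower bound given by $M$. This dimension-free bound is optimal up to a constant factor: on some functions, any $K$ orders, each used with all $2^n$ corners, lose more than $2^{-K}W/16$.

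For every $K$ and arbitrarily large $n$, we also construct a bilinear inequality that $K+1$ forms refute without branching. Refuting it by bisection and Taylor contraction with $K$ orders per polytope requires $2^{n/(8K+8)}$ leaves. `X-Newton` falls under the case $K=1$.

**Key-words:** intervals, Taylor, McCormick relaxation, variable order, lower bounds

## 1 Motivation

Interval branch and bound algorithms use polyhedral relaxations to contract boxes and to bound an objective. A cheap way to build one is to expand an interval Taylor form at a corner of the box. The result is a linear underestimator, called a *cut* below, that needs no auxiliary variable. Lin and Stadtherr [11] used this idea for square systems of equations.

Araya, Trombettoni and Neveu [2] developed it into the general contractor `X-Newton`. They proved that selecting the best corner under a volume criterion is NP-hard, and observed that this corner is hardly better than a random one. Their contractor uses a random corner and its opposite, with coefficients computed by Hansen's recursion [8].

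Hladík and Horáček [9] later studied arbitrary expansion points. Araya, Messine, Ninin and Trombettoni [1] combined corner cuts with the relaxation given by affine arithmetic [14]. To our knowledge, the best relaxation obtainable from Hansen's corner cuts has not been identified, nor has the number of cuts needed to approach it.

Both questions depend on a parameter that is left fixed in [2]: the order in which Hansen's recursion visits the variables.

### Contributions

We answer both questions for quadratic functions. Section 3 identifies the maximum $M$ of all cuts, and shows that one sort finds a strongest cut at any given point. Section 4 shows that $K$ cuts reach the bound given by $M$ within $2W/(2^K-1)$. Section 5 proves a matching worst-case lower bound, up to a constant factor, even if each of $K$ orders comes with every corner. It then proves that, for every $K$, one additional order can replace an exponential search tree by a single node.

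Several ingredients are borrowed. The sorting rule is the signed greedy algorithm of Dunstan and Welsh [6], which extends that of Edmonds [7]. Lemma 3 is a constructive form of a known property of zonotopes: when two translates intersect, each contains a vertex of the other (see Solé Pi [16, Lemma 9.2]). Repeated doubling of a residual is used by Mirrokni et al. [13], who also show that approximation by $K$ vertices of a general polytope has an error that decays only polynomially in $K$. Building hard branch and bound instances from independent blocks is a standard technique [3, 5].

The natural point of comparison is McCormick's relaxation [12], on which the `Quad` contractor [10] rests. Saxena, Bonami and Lee [15] project such relaxations onto the original variables by taking arbitrary combinations of their inequalities. Here every inequality must itself be a corner Taylor form.

## 2 Background

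### Corner cuts

A box $[x]$ is a product of intervals $[x_i]=[\underline{x_i},\overline{x_i}]$. Arithmetic is exact throughout.

**Definition 1 (Cut).** Let $c$ be a corner of $[x]$ and $\pi$ a total order of the variables, written $\prec$. Let $[a_j]$ be the range of $\partial f/\partial x_j$ when $x_i\in[x_i]$ for $i\preceq j$ and $x_i=c_i$ for $i\succ j$. The *cut* of $f$ defined by $(c,\pi)$ is
$$\ell_{c,\pi}(x)=f(c)+\sum_j\alpha_j(x_j-c_j),$$
where $\alpha_j=\underline{a_j}$ if $c_j=\underline{x_j}$, and $\alpha_j=\overline{a_j}$ otherwise.

Move from $c$ to $x$ one coordinate at a time, in the order $\pi$. The mean value theorem then gives $\ell_{c,\pi}\le f$ on $[x]$. If $f$ is a sum of functions of disjoint sets of variables, its cut is the sum of their cuts for the induced corners and orders.

For a quadratic function in expanded form, natural interval evaluation of the derivatives gives the exact ranges $[a_j]$. The cuts of [2] are then those with $1\prec\dots\prec n$. One iteration of `X-Newton` builds a polytope from such cuts and replaces the box by the box hull of that polytope.

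**Example.** Take $f=x_1x_3+x_2x_3$ on $[-1,1]^3$. With the natural order, the eight corners give only the two cuts $\pm(x_1+x_2+2x_3)-2$. Both equal $-2$ at $(1,-1,0)$, where $f=0$. The order $3\prec1\prec2$ and the corner $(1,-1,1)$ give $x_1-x_2-2$, which is exact at that point.

### Quadratic functions

Cuts are invariant under translation and positive scaling of each variable. After substituting any fixed variables, we may therefore take the box to be $C=[-1,1]^n$ and write
$$f(x)=f_0+b\cdot x+\sum_{i\le j}q_{ij}x_ix_j,\qquad W=\sum_{i\le j}|q_{ij}|.$$
We set $q_{ji}=q_{ij}$, and call $f$ *bilinear* if every $q_{ii}$ is zero.

Let $E$ be the set of pairs $e=(i,j)$ with $i\le j$ and $q_{ij}\ne0$. Define the linear forms
$$h_{(i,j)}(x)=q_{ij}x_i+|q_{ij}|x_j\quad(i<j),\qquad h_{(i,i)}(x)=2|q_{ii}|x_i,$$
and write $h_\phi=\sum_e\phi_eh_e$ for $\phi\in\mathbb R^E$. Then
$$|h_\phi(x)|\le2W\qquad\text{for }\phi\in[-1,1]^E,\ x\in C.\tag{1}$$
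Finally, set
$$L(x)=f_0+b\cdot x-\sum_{i<j}|q_{ij}|+\sum_i\bigl(q_{ii}-2|q_{ii}|\bigr),\qquad M(x)=L(x)+\sum_e|h_e(x)|.$$

In $M$, a product $q_{ij}x_ix_j$ is replaced by $|h_{(i,j)}|-|q_{ij}|$, which is its convex envelope. A convex square is replaced by the maximum of its two endpoint tangents. Thus **$M$ is McCormick's underestimator of $f$ when all $q_{ii}\ge0$**. A concave square is replaced by $|q_{ii}|(2|x_i|-3)$, which lies below McCormick's secant $-|q_{ii}|$.

For a bilinear function in expanded form, $L$ is the linear underestimator given by affine arithmetic.

## 3 The limit of the extremal Taylor form

### 3.1 A closed form for the cuts

**Lemma 1.** *For a quadratic function on $C$, we have $\ell_{c,\pi}=L+h_\sigma$, where the sign vector $\sigma\in\{-1,1\}^E$ is given by*
$$\sigma_{(i,j)}=\begin{cases}c_j&\text{if }i\preceq j,\\ \operatorname{sign}(q_{ij})\,c_i&\text{if }j\prec i.\end{cases}$$

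**Proof.** The midpoint and radius of $[a_j]$ are
$$m_j=b_j+\sum_{i\succ j}q_{ij}c_i,\qquad \rho_j=2|q_{jj}|+\sum_{i\prec j}|q_{ij}|.$$
Since $\alpha_j=m_j+c_j\rho_j$, we have
$$\ell_{c,\pi}(x)=f(c)+\sum_jm_j(x_j-c_j)+\sum_j\rho_j(c_jx_j-1).$$
The affine part of $f$ is reproduced exactly. A square contributes $q_{jj}+2|q_{jj}|(c_jx_j-1)$. A product $qx_ix_j$ with $i\prec j$ contributes
$$qc_ic_j+qc_j(x_i-c_i)+|q|(c_jx_j-1)=c_j\bigl(qx_i+|q|x_j\bigr)-|q|.\tag{2}$$
The form $qx_i+|q|x_j$ equals $h_{(i,j)}$ if $i<j$, and $\operatorname{sign}(q)\,h_{(j,i)}$ if $j<i$. $\square$

Every cut therefore has the same mean value $L(0)$ over the box. For quadratic functions and Hansen's coefficients, *all corners tie under the volume criterion of [2]*. This is compatible with the NP-hardness proof in [2], which uses cubic polynomials and the ordinary interval gradient.

Also, replacing $c$ by $-c$ changes $\sigma$ into $-\sigma$. Two opposite cuts thus have mean $L$.

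### 3.2 Selecting the corner and the order

For $u\in\mathbb R^n$, let `SortedCut`$(u)$ be the following cut. Its corner has $c_j=1$ if $u_j\ge0$ and $c_j=-1$ otherwise. Its order lists the variables by nondecreasing $|u_j|$.

**Lemma 2.** *The sign vector of* `SortedCut`$(u)$ *satisfies $\sigma_eh_e(u)=|h_e(u)|$ for all $e\in E$.*

**Proof.** For a square, $\sigma_eh_e(u)=2|q_{jj}||u_j|\ge0$. For a product with $i\prec j$, relation (2) gives
$$\sigma_eh_e(u)=c_j\bigl(qu_i+|q|u_j\bigr)\ge|q|\bigl(|u_j|-|u_i|\bigr)\ge0.\qquad\square$$

**Proposition 1 (All corners and all orders).** *For a quadratic function and every $x\in C$,*
$$\max_{c,\pi}\ell_{c,\pi}(x)=M(x),$$
*and* `SortedCut`$(x)$ *attains the maximum.*

**Proof.** Every cut is at most $M$ by Lemma 1. Lemma 2 gives equality at $x$ for the sorted cut. $\square$

The best corner and order at a point are thus found in time $O(n\log n)$, and they do not depend on the function.

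## 4 Approaching the limit with few cuts

### 4.1 Halving step

The function $M$ can have exponentially many linear pieces. To bound its minimum, however, LP duality requires only one affine function $L+h_\phi$ with $\phi\in[-1,1]^E$. The next lemma shows that half of this function can be supplied by a single cut.

**Lemma 3.** *Let $Z=\{h_\phi:\phi\in[-1,1]^E\}$. For every $v\in Z$, some cut $L+h_\sigma$ satisfies $2v-h_\sigma\in Z$.*

**Proof.** Let $\psi$ solve the linear program
$$\min\Bigl\{\sum_e|\psi_e|\ :\ h_\psi=v,\ \psi\in[-1,1]^E\Bigr\}.\tag{3}$$
The identity $h_\psi=v$ consists of $n$ linear equations. By LP duality, they have a multiplier $u\in\mathbb R^n$ such that $\psi$ minimizes
$$\sum_e\bigl(|\psi_e|-\psi_eh_e(u)\bigr)$$
over $[-1,1]^E$. Replacing $\psi_e$ by $0$ cannot decrease this sum, so $\psi_eh_e(u)\ge|\psi_e|$.

Take `SortedCut`$(u)$. If $\psi_e\neq0$, then $h_e(u)$ is nonzero and has the sign of $\psi_e$. Lemma 2 then gives $\sigma_e=\operatorname{sign}\psi_e$, so $|2\psi_e-\sigma_e|\le1$. This inequality also holds if $\psi_e=0$. Hence $2v-h_\sigma=h_{2\psi-\sigma}\in Z$. $\square$

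### 4.2 Iterating the step

**Algorithm 1** `HalvingCuts`$(f,\phi,K)$

```
v_0 ← (1 − 2^(−K)) h_φ
for k from 1 to K do
    u   ← optimal multiplier of (3) for v = v_(k−1)
    ℓ_k ← SortedCut(u)
    v_k ← 2 v_(k−1) − (ℓ_k − L)
end for
return ℓ_1, …, ℓ_K
```

**Proposition 2 (Geometric convergence).** *Let $f_1,\dots,f_m$ be quadratic functions on $C$, with associated $L_j$, $M_j$ and $W_j$. Let $P\subseteq C$ be a nonempty polytope, let $K\ge1$, and set $\delta_j=2W_j/(2^K-1)$. There are cuts $\ell_{j,1},\dots,\ell_{j,K}$ of each $f_j$ such that*
$$\min_{x\in P}\max_{j,k}\ell_{j,k}(x)\ \ge\ \min_{x\in P}\max_j\bigl(M_j(x)-\delta_j\bigr).$$
*For rational data, they can be computed in time polynomial in $K$ and the input size.*

**Proof.** Consider first one function and any $\phi\in[-1,1]^E$. By Lemma 3, every $v_k$ in Algorithm 1 belongs to $Z$. Unrolling the recursion gives
$$v_K=(2^K-1)h_\phi-\sum_{k=1}^K2^{K-k}(\ell_k-L).$$
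The weights $2^{K-k}/(2^K-1)$ sum to one. By (1), we obtain on $C$
$$\max_k\ell_k\ \ge\ \sum_k\frac{2^{K-k}}{2^K-1}\,\ell_k\ =\ L+h_\phi-\frac{v_K}{2^K-1}\ \ge\ L+h_\phi-\frac{2W}{2^K-1}.\tag{4}$$

The right-hand side of the statement is the optimal value $\gamma^*$ of the LP that minimizes $\gamma$ subject to $x\in P$ and
$$\gamma\ge L_j(x)+\sum_ey_{j,e}-\delta_j,\qquad y_{j,e}\ge\pm h_{j,e}(x).$$
Let $\mu_j\ge0$ and $\nu^\pm_{j,e}\ge0$ be optimal multipliers of these inequalities. They satisfy $\sum_j\mu_j=1$ and $\nu^+_{j,e}+\nu^-_{j,e}=\mu_j$. Put $\phi_{j,e}=(\nu^+_{j,e}-\nu^-_{j,e})/\mu_j$, or $0$ if $\mu_j=0$. Then $|\phi_{j,e}|\le1$, and duality gives
$$\sum_j\mu_j\Bigl(L_j+\sum_e\phi_{j,e}h_{j,e}-\delta_j\Bigr)\ge\gamma^*\quad\text{on }P.$$
Applying (4) to each $f_j$ proves the inequality.

The construction solves $1+mK$ linear programs. The unrolled recursion shows that their data have polynomial size. $\square$

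With $m=1$, this bounds an objective. With $P$ a slice of the box, it says that $K$ cuts per constraint remove any slice in which the system $M_j\le\delta_j$ is infeasible.

The cuts depend on $P$, and finding them involves an LP of McCormick's size. Proposition 2 measures the strength of the cuts and does not claim a faster way to compute McCormick's bound.

### Smooth functions on small boxes

Let $f$ be $C^3$ near a fixed box, and consider a sub-box of width $w$. Let $\tilde f$ be the second-order Taylor polynomial of $f$ at its midpoint. On the sub-box, $f-\tilde f=O(w^3)$ and $\nabla f-\nabla\tilde f=O(w^2)$.

Suppose the intervals $[a_j]$ are exact, or overestimated by $O(w^2)$. By Definition 1, corresponding cuts of $f$ and $\tilde f$ then differ by $O(w^3)$. The equality of Proposition 1 and the inequality of Proposition 2 therefore hold for $f$ up to $O(w^3)$, with $M$ and $W$ taken from $\tilde f$. The assumption on $[a_j]$ can fail for natural interval evaluation.

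## 5 Lower bounds

All our examples are built from
$$g_t(y,z)=1-yz-t(z-y),\qquad t\in[-1,1].$$
By Lemma 1, its cuts on $[-1,1]^2$ are
$$(\sigma-t)(z-y),\qquad\text{with }\sigma=c_z\text{ if }y\prec z,\quad\sigma=-c_y\text{ if }z\prec y.\tag{5}$$
Their maximum $|z-y|-t(z-y)$ is nonnegative. Hence $g_t\ge0$, with equality at $(1,1)$ and $(-1,-1)$.

### 5.1 Cuts chosen in advance

One might try to draw the orders at random, as [2] does with the corners. This does not give the rate of Proposition 2.

**Proposition 3 (Blind selection).** *Let $f=\sum_{i=1}^Ng_{t_i}(y_i,z_i)$ with $t$ uniform in $\{-1,1\}^N$. Then $\min_CL=-2N$, and one suitable cut gives the exact bound $\min_Cf=0$. If $R$ pairs $(c,\pi)$ are chosen independently of $t$, their cuts satisfy*
$$\mathbb E\min_C\max_{k\le R}\ell_k\le-2N+2\sqrt{2N\ln R}.$$

**Proof.** Here $L=-\sum_it_i(z_i-y_i)$, whose minimum is $-2N$. The cut with $y_i\prec z_i$ and $c_{z_i}=t_i$ for all $i$ vanishes identically.

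At the point $z=t$, $y=-t$, a cut with sign vector $\sigma$ equals $2\sigma\cdot t-2N$. The $R$ sign vectors are independent of $t$. For $\theta>0$, Jensen's inequality gives
$$\exp\bigl(\theta\,\mathbb E\max_k\sigma^k\cdot t\bigr)\le R(\cosh\theta)^N\le Re^{N\theta^2/2}.$$
Optimizing over $\theta$ yields $\mathbb E\max_k\sigma^k\cdot t\le\sqrt{2N\ln R}$. $\square$

### 5.2 A few orders with all their corners

From now on, the orders may be chosen with full knowledge of the function. For a list $\Pi=(\pi_1,\dots,\pi_K)$, let
$$T_\Pi=\max_{k,c}\ \ell_{c,\pi_k},$$
where $c$ ranges over all $2^n$ corners.

By the minimax theorem, there is a probability distribution on the pairs $(c,k)$ such that
$$\min_CT_\Pi=\min_{x\in C}\mathbb E\,\ell_{c,\pi_k}(x).\tag{6}$$
Let $\lambda_k$ be the probability of the index $k$, and define
$$d(t)=\min_{s\in\{-1,1\}^K}\Bigl|t-\sum_ks_k\lambda_k\Bigr|.$$
Let $G$ be the set of $2^{K+1}$ equally spaced points from $-1$ to $1$.

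**Lemma 4.**

*(a) At least half of the points $t\in G$ satisfy $d(t)>2^{-K-1}$.*

*(b) Let $\sigma$ and $\eta$ be functions of $(c,k)$. Suppose that there are signs $s_1,\dots,s_K$ with $|\sigma(c,k)-s_k|\le\eta(c,k)$ for all $(c,k)$. Then $\mathbb E\eta+|\mathbb E\sigma-t|\ge d(t)$ for every $t$.*

**Proof.** The spacing of $G$ is $2/(2^{K+1}-1)>2^{-K}$. Each of the $2^K$ signed sums is therefore within $2^{-K-1}$ of at most one point of $G$. This proves (a).

For (b), taking expectations gives $|\mathbb E\sigma-\sum_ks_k\lambda_k|\le\mathbb E\eta$. The triangle inequality concludes. $\square$

To use (b), we add terms to $g_t$ that impose a penalty $\eta$ whenever the corner changes the sign prescribed by the order. Two squares are enough.

**Proposition 4 (The rate $2^{-K}$ is optimal).** *For $K\ge1$, consider the function of $2^{K+2}$ variables*
$$f=\sum_{t\in G}\Bigl(g_t(y_t,z_t)+\tfrac12(1-y_t)^2+\tfrac12(1-z_t)^2\Bigr).$$
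*Then $\min_Cf=\min_CM=0$, but every list $\Pi$ of $K$ orders satisfies $\min_CT_\Pi<-2^{-K}W/16$.*

**Proof.** By Lemma 1, a cut of the summand indexed by $t$ is
$$(\sigma-t)(z-y)-(1-c_y)y-(1-c_z)z,\tag{7}$$
with $\sigma$ as in (5). Its contribution to $M$ is
$$|z-y|-t(z-y)+|y|-y+|z|-z\ \ge\ 0.$$
As $M\le f$ and $f(1,\dots,1)=0$, both minima are zero.

Take the distribution in (6) and fix $t$. Let $s_k=1$ if $y\prec z$ in $\pi_k$, and $s_k=-1$ otherwise. By (5), $|\sigma-s_k|\le\eta$ with $\eta=(1-c_y)+(1-c_z)$. At one of the two points $(y,z)=(1,\frac12)$ and $(\frac12,1)$, the expectation of (7) is at most
$$-\tfrac12\bigl(|\mathbb E\sigma-t|+\mathbb E\eta\bigr)\le-\tfrac12d(t),$$
by Lemma 4(b).

The summands have disjoint variables, so these points can be chosen independently. Lemma 4(a) gives
$$\min_CT_\Pi<-\tfrac12\cdot2^K\cdot2^{-K-1}=-\tfrac14.$$
Since $W=2|G|=2^{K+2}$, this is the stated bound. $\square$

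### 5.3 One more order can save an exponential tree

A solver can compensate for a weak relaxation by iterating the contraction and by bisecting. We now allow both.

**Definition 2 ($K$-order refutation).** A *$K$-order refutation* of $f\le-\varepsilon$ is a finite binary tree in which every node receives a box, the root receiving $C$.

- A node performs any finite number of contraction steps. A step chooses a list $\Pi$ of $K$ orders and computes $T_\Pi$ on the current box $B$. It replaces $B$ by any sub-box containing $\{x\in B:T_\Pi(x)\le-\varepsilon\}$.
- If the box becomes empty, the node is a leaf. Otherwise the box is split along any variable at any point, and the children receive the two parts.

The orders may change at every step. As in `X-Newton`, the polytope is rebuilt at each step, so earlier cuts are not retained. Branching with `X-Newton` gives a 1-order refutation, whatever the corner policy, fixpoint ratio and bisection heuristic. In optimization, refuting $f\le-\varepsilon$ certifies that a solution of cost $0$ is $\varepsilon$-optimal.

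#### Construction

We need a block whose gap persists until a bisection separates two of its minimizers. We therefore replace the squares by products.

Let $r=K+1$. A *block* has $2r$ variables, grouped into the $r$ *pairs* $(x_{2p-1},x_{2p})$. Define
$$F_t(x)=\sum_{1\le i<j\le2r}g_{t_{ij}}(x_i,x_j),$$
where $t_{ij}=t$ if $(x_i,x_j)$ is a pair, and $t_{ij}=1$ otherwise. Terms of the second kind are called *cross terms*. The function $F_t$ is bilinear and nonnegative on $[-1,1]^{2r}$. It vanishes at the opposite corners $\pm\mathbf 1$.

**Lemma 5.** *For any list of $K$ orders and any distribution on the pairs $(c,k)$, the cuts of $F_t$ satisfy*
$$\min_{x\in[-1,1]^{2r}}\mathbb E\,\ell_{c,\pi_k}(x)\le-d(t)/r.$$

**Proof.** There are $K+1$ pairs. Hence some pair $p^*$ contains the first variable of none of the $K$ orders. Let $\sigma$ be the sign of its term, and let $\eta=\sum_{e\text{ cross}}(1-\sigma_e)$.

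Fix $k$. Let $x_i$ be the first variable in $\pi_k$, and let $x_j$ be the later variable of the pair $p^*$. These two variables share a cross term $e$, in which $x_j$ is also the later variable. By (5), both $\sigma$ and $\sigma_e$ equal $c_j$ up to a sign that does not depend on $c$. Thus $\sigma=s_k\sigma_e$ for a sign $s_k$ depending only on $k$, and
$$|\sigma-s_k|=1-\sigma_e\le\eta.$$

Now give both variables of each pair $p$ the value $-1+(2p-1)/r$. Then move the two variables of $p^*$ by $1/(2r)$ in opposite directions, chosen so that the expected cut of their term is $-|\mathbb E\sigma-t|/r$. The resulting point lies in $[-1,1]^{2r}$.

Every cross term $e=(i,j)$ with $i<j$ has $x_j-x_i\ge1/r$ at this point. Its cut $(\sigma_e-1)(x_j-x_i)$ is therefore at most $-(1-\sigma_e)/r$. The expected cut of $F_t$ is at most $-(|\mathbb E\sigma-t|+\mathbb E\eta)/r$, and Lemma 4(b) applies. $\square$

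Let $N$ be a positive multiple of $2^{K+1}$. Take $N$ blocks $x^1,\dots,x^N$ with disjoint variables, and parameters $t_1,\dots,t_N$ that take every value in $G$ equally often. Set
$$f=\sum_{\beta=1}^NF_{t_\beta}(x^\beta),\qquad \varepsilon_0=\frac{N}{r\,2^{K+3}}.\tag{8}$$
Here $n=2rN$ and $W=Nr(2r-1)$, so that
$$\varepsilon_0>\frac{2^{-K}W}{16(K+1)^3}.$$

**Proposition 5 (Exponential hierarchy).** *Let $K\ge1$, let $f$ be given by (8), and let $0<\varepsilon\le\varepsilon_0$.*

*(a) There are $K+1$ cuts, all expanded at the corner $\mathbf 1$, whose maximum is nonnegative on $C$. They refute $f\le-\varepsilon$ without branching.*

*(b) Every $K$-order refutation of $f\le-\varepsilon$ has at least $2^{N/4}=2^{n/(8K+8)}$ leaves.*

**Proof.** (a) By binary expansion, every $t\in G$ can be written as
$$t=\sum_{k=1}^{K+1}\omega_ks_k(t),\qquad \omega_k=\frac{2^{K+1-k}}{2^{K+1}-1},\quad s_k(t)\in\{-1,1\}.$$
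Obtain $\pi_k$ from the natural order by exchanging the two variables of every pair in the blocks with $s_k(t_\beta)=-1$. At the corner $\mathbf 1$, all cross terms have sign $1$, and the pairs of block $\beta$ have sign $s_k(t_\beta)$. By (5), the convex combination $\sum_k\omega_k\ell_{\mathbf 1,\pi_k}$ vanishes identically.

(b) Let $S$ be the set of the $2^N$ points in which every block equals $\mathbf 1$ or $-\mathbf 1$. A block is *intact* in a box $B\subseteq C$ if all its intervals are $[-1,1]$. Equivalently, its domain contains both $\mathbf 1$ and $-\mathbf 1$. If $B$ meets $S$ and has $a$ intact blocks, then $|B\cap S|=2^a$.

Call $B$ *large* if $|B\cap S|>2^{3N/4}$. Since $4$ divides $N$, a large box has at least $3N/4+1$ intact blocks.

We first show that *a contraction step on a large box $B$ removes no point of $S$*. Let $\Pi$ be the list used by the step. Fix $x^*\in B\cap S$ and a block $\beta$. Choose a set $I$ of $3N/4$ intact blocks other than $\beta$, and let $f_I$ be the sum of their functions.

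Apply (6) to $f_I$, with the orders induced by $\Pi$. By Lemma 4(a), at least $N/2$ of the $N$ blocks have a parameter $t$ with $d(t)>2^{-K-1}$. At least $N/4$ of these belong to $I$. By (6) and Lemma 5, there is a point $x^I$ at which *every* cut of $f_I$ with an order from $\Pi$ is at most
$$-\frac N4\cdot\frac{2^{-K-1}}r=-\varepsilon_0.$$

Complete $x^I$ to a point $x\in B$ by using the coordinates of $x^*$ outside $I$. Each block function outside $I$ vanishes at $x^*$, so its cuts on $B$ are at most zero there. Hence $T_\Pi(x)\le-\varepsilon$, and the contracted box contains $x$.

The point $x$ agrees with $x^*$ on block $\beta$. Since $\beta$ was arbitrary and the contracted box is a product of intervals, that box contains $x^*$. This proves the claim.

A node that receives a large box thus keeps all its points of $S$ and must be bisected. The root is such a node. Follow each point of $S$ down the tree until it first reaches a node whose received box is not large. None of the nodes reached is an ancestor of another, and each receives at most $2^{3N/4}$ points of $S$. There are therefore at least $2^{N/4}$ such nodes, and at least as many leaves. $\square$

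For $K=1$, this gives bilinear functions on which branching with `X-Newton` needs $2^{n/16}$ leaves, even with all corners and with a tolerance as large as $n/128$. Two cuts with different orders solve the same problem at the root.

The tolerance in Proposition 5 is optimal up to a factor $O(K^3)$. Indeed, whenever $M\ge0$ on $C$ and $\varepsilon>2W/(2^K-1)$, Proposition 2 refutes $f\le-\varepsilon$ at the root with $K$ cuts.

#### Other operators covered by the bound

Proposition 5(b) remains true if the solver also uses the following.

- **Affine arithmetic on the expanded form of $f$**, combined with corner cuts in the manner of [1]. Its underestimator $L$ is the mean of two opposite cuts, so $L\le T_\Pi$ on every box.
- **Interior expansion points $\xi$, with an order from $\Pi$.** In scaled coordinates, the Taylor form is convexified by replacing $|x_j-\xi_j|$ with its secant $1-\xi_jx_j$. Computation (2) then holds with $\xi$ in place of $c$. For bilinear $f$ the result is affine in $\xi$, so it is a convex combination of corner cuts.
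- **`HC4` [4] on the expanded form of $f$.** This operator treats the occurrences of a variable as independent. At the point $x$ built above, each product $-x_ix_j$ in $I$ may then be given the value $-1$. The expression takes the value $L_I(x^I)\le-\varepsilon$, where $L_I$ is the function $L$ of $f_I$. So the coordinates of $x^*$ in block $\beta$ are again retained.

## 6 Conclusion

For a quadratic function, the limit of Hansen's corner cuts is McCormick's underestimator, weakened only on concave squares. The worst-case loss against this limit is $\Theta(2^{-K}W)$, whether one uses $K$ single cuts or $K$ orders with all their corners. On the bilinear functions of Section 5.3, the lack of one order forces an exponential tree for every corner policy and bisection rule.

These results suggest varying the order in Hansen's recursion according to the current LP solution. `SortedCut` does this at the cost of one sort and yields a valid cut for any function that `X-Newton` accepts. We have not tested it experimentally. Beyond quadratic functions, our guarantees apply only to small boxes with sufficiently accurate derivative enclosures.
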